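# Counts Can Replace Values: Ordered Pseudo-Counts for LLM Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search is meant to reach solutions that a language model would almost never sample directly. Zhang et al. (2026) proposed to improve it by sharing exploration counts through a Coin-Flipping Network (CFN). Their analysis assumes known groups of equivalent actions and improves the constant in an asymptotic regret bound. We prove that learned counts alone can give an exponential gain. Our search grows a weighted tree using only a linear CFN head, trained on each layer in order of decreasing importance weight. It uses no rewards, value model or grouping. Suppose that some unknown probe of the $H$-dimensional hidden state approximately reflects the chance of success. Then $\widetilde O(\kappa HD^2/\varepsilon^2)$ generated steps estimate that chance to relative error $\varepsilon$, however small it is. Here $D$ is the depth and $\kappa$ measures the difficulty of one step. The same tree yields unbiased policy gradients and approximate samples from the policy conditioned on success. Three CFN outputs suffice. The cost is optimal up to a logarithm among searches that build their tree without rewards, and the tolerated probe error has the optimal exponent in $H$.

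## 1 Introduction

Monte Carlo tree search (Kocsis and Szepesvári, 2006) is widely applied to reasoning with large language models (LLMs), both to find solutions and to collect training data. Its competitor is independent sampling. If the policy solves a problem with probability $Z$, independent sampling needs about $1/Z$ rollouts before it sees a reward. On long problems $Z$ can be exponentially small, and this is where a tree ought to help.

Zhang et al. (2026) attribute the modest gains seen in practice to *count fragmentation*: every wording of a strategy gets its own visit count. Their method, LPC-MCTS, learns shared counts with a linear CFN head on the policy's hidden states. Their theorems show that sharing counts within known groups of $m$ equivalent actions divides the leading regret term by $m$. These theorems do not involve the learned head, and they let the budget tend to infinity on a fixed tree. The main question therefore remains: *can learned counts, without a value function, solve problems that are out of reach for sampling?*

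Consider a derivation of $D$ steps. Each step is sound with probability $1/2$, has very many wordings, and cannot be repaired once flawed. Then $Z=2^{-D}$. Suppose there is an unknown unit vector $\theta$ such that $|\langle\theta,h\rangle|\ge1/2$ for the hidden state $h$ of every sound prefix, while $\langle\theta,h\rangle$ is close to zero on flawed prefixes. The hidden states are otherwise arbitrary and need not form clusters. A value head cannot learn $\theta$ from ordinary rollouts, because all observed rewards are zero. We show that counts nevertheless find a solution with $O(HD\log D)$ generated steps and estimate $Z$ with $O(HD^2/\varepsilon^2)$.

Estimation is the harder task, and it is the one needed for policy gradients. Favoring novel branches distorts the sampling distribution, and the importance weights that undo the distortion can degenerate exponentially with depth. Our remedy is to let each node **count only the similar nodes that precede it in order of decreasing weight**. A CFN computes this count when it is trained on the nodes in that order.

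Our contributions are the following.

- We prove that ordered pseudo-counts give a relative error independent of $Z$ and of the number of wordings (Theorem 2, the main result). This gives conditional sampling and policy-gradient estimation at polynomial cost. Finding a solution needs a less demanding probe (Theorem 1).
- We show that both sharing and ordering matter. Textual counts and unordered shared counts can each require exponential cost (Propositions 4 and 5).
- We prove nearly matching lower bounds on the cost of discovery and estimation, and on the probe accuracy required (Theorem 6).

## 2 Preliminaries

### 2.1 Reasoning trees

A problem is a tree of depth $D$ with root $v_0$. A node is a prefix of the interaction and may have infinitely many children. A *policy call* at an already generated node $v$ draws a child $v'\sim\pi(\cdot\mid v)$ and reveals its hidden state, a unit vector $h(v')\in\mathbb R^H$. The step may include a random tool response. The search accesses $\pi$ only through such calls, and its cost is their number.

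Each leaf has a reward $r\in[0,1]$ and is *correct* if $r>0$. Let $V(v)$ be the expected reward of a policy rollout from $v$, and let $Z=V(v_0)>0$. The *success-conditioned policy* is the distribution $\pi^*(\ell)=\pi(\ell)r(\ell)/Z$ on leaves.

### 2.2 Coin-Flipping Network

A CFN regresses observations on fresh random labels, so that its output is small on familiar inputs (Lobel et al., 2023). We use a linear head with $d\ge3$ outputs. Following Ash et al. (2022), the labels are Gaussian and the head is regularized toward a random initialization.

Given inputs $h_1,\dots,h_n$, put $\lambda=n\tau$ for a parameter $\tau>0$. Draw independent labels $z_j\sim\mathcal N(0,I_d)$ and a matrix $W_0\in\mathbb R^{H\times d}$ of independent $\mathcal N(0,1/\lambda)$ entries. Define

$$
W_i=\arg\min_W\ \sum_{j\le i}\|W^\top h_j-z_j\|^2+\lambda\|W-W_0\|_F^2,
\qquad
\hat u_i=\frac1d\|W_i^\top h_i\|^2 .
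$$

The pseudo-count of input $i$ is $C_i=1/\hat u_i$. The mean of $\hat u_i$ is

$$
u_i=h_i^\top A_i^{-1}h_i,\qquad A_i=\lambda I+\sum_{j\le i}h_jh_j^\top .
$$

Throughout, $U\ge1$ is any number such that $\sum_iu_i\le U$ for every sequence of $n$ nodes of equal depth. It acts as an effective number of strategies per layer. Lemma 7 gives $\sum_i u_i\le H\log(1+1/(\tau H))$, and a smaller bound when the hidden states are nearly low-dimensional.

## 3 Methodology

### 3.1 Search with ordered pseudo-counts

The search keeps $n$ slots. Slot $i$ holds a parent node $x_i$ and a weight $w_i$. Initially every slot holds $v_0$ with weight $1/n$. For $k=1,\dots,D$:

1. **Order.** Relabel the slots so that $w_1\ge\dots\ge w_n$.
2. **Generate.** Draw $v_i\sim\pi(\cdot\mid x_i)$ independently. These nodes form layer $k$. Stop if $k=D$.
3. **Count.** Train a fresh head on $h(v_1),\dots,h(v_n)$ in this order, recording $C_i$ after the $i$th update.
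4. **Select.** Let $p_i=C_i^{-1}/\sum_jC_j^{-1}$. Fill $n$ new slots independently. With probability $p_i$, a new slot receives parent $v_i$ and weight $w_i/(np_i)$.

This takes $nD$ policy calls and never looks at a reward. For a function $g$ on leaves, the last layer gives the estimate

$$
\widehat Z(g)=\sum_{i=1}^n w_i\,g(v_i).
$$

To see why the order matters, suppose strategies have orthogonal hidden states. The $j$th heaviest wording of a strategy then has count about $j$. Its weight times $j$ is at most the total weight of the strategy. Each of its children therefore carries at most about a fraction $U/n$ of that total. This holds for all strategies at once, including the rare one that leads to the answer.

### 3.2 Requirements on the representation

Fix $L\ge1$. A *probe* is a function $s(v)=\varphi(h(v))^2$, where $\varphi$ is a seminorm with $\varphi(x)\le L\|x\|$. The basic example is $s(v)=\langle\theta,h(v)\rangle^2$ with $\|\theta\|\le L$. Probes appear only in the analysis and may differ between depths. Below, $\kappa,\Gamma\ge1$ and $\eta\ge0$.

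**Assumption 1 (separation).** There is a set $\mathcal G$ of nodes that contains the root and whose leaves are correct. From every non-leaf node of $\mathcal G$, the next node lies in $\mathcal G$ with probability at least $1/\kappa$. At each depth, some probe satisfies $s\ge1$ on $\mathcal G$ and $s\le\eta^2$ outside $\mathcal G$.

**Assumption 2 (calibration).** For every non-leaf $v$, with $v'\sim\pi(\cdot\mid v)$,

$$
\mathbb E\,V(v')^2\le\kappa V(v)^2. \tag{1}
$$

For every $1\le k<D$ there are a probe $s$ and a scale $a>0$ such that, for all $v$ of depth $k-1$,

$$
\mathbb E\,s(v')\le\Gamma aV(v)+\eta^2,
\qquad
\mathbb E\,\frac{V(v')^2}{s(v')}\le\min\Big\{\frac{V(v)}a,\ \kappa V(v)^2\Big\}, \tag{2}
$$

with the convention $0/0=0$.

Condition (1) limits the difficulty of a single step and allows $Z=\kappa^{-D}$. Given (1), condition (2) follows from a simpler pointwise condition at depth $k$:

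$$
\max\{1,aV\}\le s\le\Gamma aV\ \text{ where }V>0,\qquad s\le\eta^2\ \text{ where }V=0.
$$

Thus $\Gamma$ is the multiplicative error of the probe, and $\eta$ is its *leakage* on hopeless prefixes. The example in the introduction has $s=4\langle\theta,h\rangle^2$, $\kappa=L=2$ and $\Gamma=4$.

Both theorems below require

$$
\kappa U(\eta^2+\tau L^2)\le\tfrac1{16}. \tag{3}
$$

A default choice is $\tau=1/(H\xi)$ and $U=H\log(1+\xi)$, where $\xi=(32\kappa L^2)^2$. Then $U=O(H\log(2\kappa L))$. Since $\log(1+\xi)\le\sqrt\xi$, condition (3) holds whenever $\eta^2\le1/(32\kappa U)$. The tolerated leakage does not shrink with $D$ or with $Z$.

## 4 How Ordered Counts Reach Rare Solutions

We begin with the task of finding a solution.

**Theorem 1 (Discovery).** Suppose Assumption 1 and (3) hold. Let $\delta\in(0,1)$, $n\ge64\kappa U\log(3D/\delta)$ and $d\ge11\log(3D/\delta)$. With probability at least $1-\delta$, at least a fraction $1/(16\kappa U)$ of the last layer is correct.

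The main result says that the weighted tree also represents the correct solutions in the right proportions.

**Theorem 2 (Counts replace values).** For every tree and every bounded $g$, we have $\mathbb E\widehat Z(g)=\mathbb E_\pi g$. Suppose moreover that Assumption 2 and (3) hold and that $n\ge12\kappa U$. Then every vector-valued $g$ with $\|g\|\le r$ satisfies

$$
\mathbb E\big\|\widehat Z(g)-\mathbb E_\pi g\big\|^2
\le Z^2\left[\exp\Big(\frac{2d}{d-2}\cdot\frac{\kappa\Gamma UD}{n}\Big)-1\right].
$$

In particular, for every $d\ge3$ and $\varepsilon\in(0,1]$, the right side is at most $\varepsilon^2Z^2$ when

$$
n\ge12\,\kappa\Gamma UD/\varepsilon^2. \tag{4}
$$

For comparison, a search that knows $V$ exactly can select with $p_i\propto w_iV(v_i)$. Its worst-case relative variance under (1) is $(1+(\kappa-1)/n)^D-1$. For $\kappa\ge2$, replacing a perfect value model by counts therefore costs a factor $O(\Gamma U)$. The dependence on $d$ is mild: the choice $d=20$ of Zhang et al. costs a factor $10/9$ relative to $d=\infty$.

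**Corollary 3 (Sampling and training).** Suppose Assumption 2, (3) and (4) hold, with $\varepsilon\in(0,1]$.

1. Return leaf $v_i$ with probability proportional to $w_ir(v_i)$, and report failure if $\widehat Z(r)=0$. The output is within total variation distance $2\varepsilon^2$ of $\pi^*$.
2. Let $\psi=\nabla\log\pi$ be the score of a trajectory, with $\|\psi\|\le B$. Then $\widehat Z(r\psi)$ is an unbiased estimate of $\nabla Z=\mathbb E_\pi[r\psi]$. The ratio $\widehat Z(r\psi)/\widehat Z(r)$, set to zero on failure, estimates $\nabla\log Z$ with root-mean-square error at most $4B\varepsilon$.
3. Let $\bar r\ge r$ be another reward, whose mean $\bar Z$ satisfies $Z\ge(1-\delta)\bar Z$. Then $\mathbb E|\widehat Z(\bar r)-\bar Z|\le(\varepsilon+2\delta)\bar Z$.

By the last part, the assumption need only hold after discarding a small share of the solutions, such as lucky guesses that follow a flawed step.

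**Exactly equivalent wordings.** Suppose each depth has at most $K$ strategies. Suppose a node's strategy determines its hidden state, the law of the next strategy, and the reward if it is a leaf. If the $K$ hidden states are linearly independent, then $\sqrt{aV}$ is a linear function of $h$. For every such reward satisfying (1), Assumption 2 then holds with $\Gamma=1$, $\eta=0$ and some finite $L$. Lemma 7 permits $U=K(1+\log n)$, and (3) holds for small $\tau$. The cost is $\widetilde O(\kappa KD^2/\varepsilon^2)$, for any number of wordings.

The proofs are in Appendices A and B.

## 5 How Other Counts Fail, and What Is Optimal

Call a search *text-only* if its decisions depend only on its own randomness, on which generated nodes are identical, and on the rewards of generated leaves. UCT with sampled children and textual visit counts is of this kind.

**Proposition 4 (Sharing is needed).** Suppose rewards are binary and $\pi(v'\mid v)\le1/m$ for all $v,v'$. A text-only search with $N$ policy calls generates a correct leaf with probability at most $NZ+N^2/(2m)$.

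With enough wordings, such a search needs $\Omega(1/Z)$ calls on *every* problem. Together with Theorem 1, this shows that the cost of fragmentation can be exponential in depth.

**Proposition 5 (Ordering is needed).** In Step 3, let $C_i$ instead be the number of nodes in the layer that follow the same strategy as $v_i$. There is a problem with two strategies per depth, $Z=\kappa=\Gamma=1$ and $\eta=0$, on which
$$\Pr\big(\widehat Z(r)\ge1/4\big)\le2\sqrt n\,(0.98)^{D-1}\qquad\text{for all }n\ge12.$$

Call a method *reward-blind* if it makes all its policy calls before it learns anything about the reward.

**Theorem 6 (Lower bounds).** For parts 1 and 2, let $H\ge3$, $\kappa\ge4$, $D\ge2\log_2H$ and $0<\varepsilon\le1/8$. Consider the problems satisfying both assumptions with $L=\Gamma=1$ and $\eta=0$, and methods making at most $N$ policy calls.

1. If a method generates a correct leaf with probability at least $1/2$ on all these problems, then $N\ge\kappa HD/8$. The method may use rewards freely.
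2. If a reward-blind method estimates $Z$ with root-mean-square error at most $\varepsilon Z$ on all these problems, then $N\ge\kappa HD^2/(2048\,\varepsilon^2)$.
3. Let instead $\eta\in(0,1)$ and $1\le D\le\eta^2H/3$. On problems satisfying both assumptions with $\kappa=2$ and $L=\Gamma=1$, any method needs $N\ge2^{D-1}$ to generate a correct leaf with probability at least $1/2$.

For constant $\Gamma$ and $L$, Theorem 2 is therefore optimal among reward-blind methods up to a factor $O(\log\kappa)$. Theorem 1 is optimal among all methods up to logarithms. For constant $\kappa$ and $L$, leakage $\eta^2\le c/H$ permits polynomial cost, where $c>0$ is a constant. Leakage $\eta^2=H^{-1+\gamma}$ does not, for any fixed $\gamma\in(0,1)$. The proofs are in Appendix C.

## 6 Related Work

**Count-based exploration for LLMs.** The closest method is LPC-MCTS (Zhang et al., 2026), from which we take the idea of steering a reasoning tree with a linear CFN head. Tuyls et al. (2025) study elliptical bonuses on hidden states empirically, and Hamm and Ajanovic (2026) bring novelty-based search to trees of thought. The link between random-label regression and elliptical bonuses is due to Ash et al. (2022). When a random ensemble is kept throughout adaptive data collection, its size may have to grow with the dimension (Janz et al., 2026). We avoid this feedback by drawing a fresh head for each layer.

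**Search guided by values.** Unbiasedness and the martingale decomposition in Theorem 2 are standard in sequential Monte Carlo (Del Moral, 2004). Relative variance of order $D/n$ is known for suitable potential functions (Cérou et al., 2011). Zhao et al. (2024) learn such functions for LLMs. Rohatgi et al. (2025) and Golowich et al. (2026) prove polynomial sampling guarantees when an approximate value function is supplied. Theorem 2 requires only that a suitable probe exist.

**Exploration with linear features.** Du, Lee, Mahajan and Wang (2020) solve deterministic systems with approximately linear optimal values, tolerating errors of order $H^{-1/2}$ relative to the gap. Theorem 1 is a reward-blind relative of their result. Theorem 6(3) uses the nearly orthogonal features of Du, Kakade, Wang and Yang (2020). Foster et al. (2025) replace sequence-level coverage by step-level coverage using reward feedback and a linear-softmax assumption, which is not comparable to ours.

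**Stratified and sensitivity sampling.** Given an explicit partition of the states, heuristic sampling (Chen, 1992) and the weighted ensemble method (Huber and Kim, 1996) keep weighted representatives of each cell. Recombination (Litterer and Lyons, 2012) preserves prescribed linear statistics exactly. These ideas already address exact partitions and exactly linear values. Our scores $u_i$ are online leverage scores (Cohen, Musco and Pachocki, 2016), used as sensitivity bounds (Langberg and Schulman, 2010). Sampling by inverse weight rank appears in E. Cohen (2015). To our knowledge, Theorem 2 is the first relative-error guarantee for a search driven by learned counts. Its new ingredient is a contraction, obtained from the weight order, that keeps the leakage from accumulating over depth.

## 7 Conclusion

Under a probe condition on the hidden states, learned counts can do the work of a value model at a cost proportional to an effective dimension. They reduce the cost of finding rare solutions, sampling them and estimating their gradients from exponential to polynomial. The counts must be shared across wordings and, for estimation, the order in which they are accumulated matters.

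These guarantees concern the layerwise search of Section 3 with an exactly fitted head. They do not cover LPC-MCTS as implemented, which uses UCT selection and one head trained by gradient steps across prompts. We report no experiments, and the values of $U$, $\Gamma$ and $\eta$ for real models remain to be measured.

## A Properties of the CFN Head

In this appendix the unit vectors $h_1,\dots,h_n$ are fixed. The results apply conditionally to each layer, because its head is drawn after its nodes have been generated and ordered.

**Lemma 7 (Total score).** If all $h_i$ lie within distance $\sigma$ of a $K$-dimensional subspace, then
$$\sum_iu_i\le K\log\Big(1+\frac1{\tau K}\Big)+\frac{\sigma^2}\tau .$$
This always applies with $K=H$ and $\sigma=0$. If the $h_i$ take at most $K$ values, then $\sum_iu_i\le K(1+\log n)$.

*Proof.* The matrix determinant lemma gives
$$u_i=1-\frac{\det A_{i-1}}{\det A_i}\le\log\frac{\det A_i}{\det A_{i-1}}.$$
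Hence $\sum_iu_i\le\log\det(I+M)$, where $M=\lambda^{-1}\sum_ih_ih_i^\top$. The diagonal blocks of $M$ on the subspace and on its orthogonal complement have traces at most $1/\tau$ and $\sigma^2/\tau$. By Fischer's inequality, $\det(I+M)$ is at most the product of the determinants of its diagonal blocks. Apply the arithmetic–geometric mean inequality to the first block and $\log(1+x)\le x$ to the second.

For the last claim, at the $j$th occurrence of a vector $h$ we have $A_i\succeq\lambda I+jhh^\top$, so $u_i\le1/j$. ∎

**Lemma 8 (The score dominates every probe).** For every probe, with $s_i=\varphi(h_i)^2$,
$$s_i\le u_i\Big(n\tau L^2+\sum_{j\le i}s_j\Big).$$

*Proof.* Let $y=A_i^{-1}h_i$, so that $h_i=\lambda y+\sum_{j\le i}\langle h_j,y\rangle h_j$. The triangle and Cauchy–Schwarz inequalities give

$$
\varphi(h_i)\le\lambda L\|y\|+\sum_{j\le i}|\langle h_j,y\rangle|\,\varphi(h_j)
\le\Big(\lambda\|y\|^2+\sum_{j\le i}\langle h_j,y\rangle^2\Big)^{1/2}\Big(\lambda L^2+\sum_{j\le i}s_j\Big)^{1/2}.
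$$

The first bracket equals $y^\top A_iy=u_i$. ∎

**Lemma 9 (Effect of the random labels).** Let $c_d=d/(d-2)$, so that $c_d\le3$.

1. For every $i$, $\mathbb E[1/p_i]\le c_dU/u_i$.
2. For a nonempty index set $J$, let $X=\sum_{i\in J}\hat u_i/\sum_{i\in J}u_i$. Each of $\Pr(X\le1/2)$ and $\Pr(X\ge2)$ is at most $e^{-d/11}$.

*Proof.* We have $W_i=A_i^{-1}(\lambda W_0+\sum_{j\le i}h_jz_j^\top)$, whose columns have covariance $A_i^{-1}$. Put $Y_i=W_i^\top h_i/\sqrt{u_i}$. The $d$ coordinates of $(Y_1,\dots,Y_n)$ are independent copies of a centered Gaussian vector with unit variances, and $\hat u_i=u_i\|Y_i\|^2/d$.

For part 1, write $Y_j=\rho Y_i+\sqrt{1-\rho^2}\,G$ with $G$ standard normal and independent of $Y_i$. Since $\mathbb E\|Y_i\|^{-2}=1/(d-2)$,
$$\mathbb E\frac{\|Y_j\|^2}{\|Y_i\|^2}=\rho^2+(1-\rho^2)c_d\le c_d .$$
Therefore $\mathbb E[1/p_i]=\sum_j\mathbb E[\hat u_j/\hat u_i]\le c_d\sum_ju_j/u_i$.

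For part 2, diagonalizing the covariance writes $X$ as a convex combination of $\chi^2_d/d$ variables. By Jensen's inequality, its moment generating function is at most that of $\chi^2_d/d$. The two Chernoff bounds are then $(\sqrt e/2)^{d/2}$ and $(2/e)^{d/2}$, and both are at most $e^{-d/11}$. ∎

## B Proofs of the Search Guarantees

### B.1 Proof of Theorem 1

Call a layer *good* if at least $n/(16\kappa U)$ of its nodes lie in $\mathcal G$. Consider a good layer of depth less than $D$. Let $J$ index its nodes in $\mathcal G$, and let $s_J=\sum_{i\in J}s(v_i)$. By (3), $s_J\ge|J|\ge n(\eta^2+\tau L^2)$. Lemma 8 gives

$$
\sum_{i\in J}u_i\ge\frac{s_J}{n\tau L^2+n\eta^2+s_J}\ge\frac12 .
$$

By Lemma 9, with probability at least $1-2e^{-d/11}$ we have $\sum_{i\in J}\hat u_i\ge1/4$ and $\sum_i\hat u_i\le2U$. On this event $\sum_{i\in J}p_i\ge1/(8U)$. Each new slot then produces a node of $\mathcal G$ with probability at least $1/(8\kappa U)$, independently of the others. By the Chernoff bound, the next layer fails to be good with probability at most $e^{-n/(64\kappa U)}$.

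The same Chernoff bound applies to layer 1, since $v_0\in\mathcal G$. Each layer thus contributes failure probability at most $\delta/D$, and a union bound completes the proof. ∎

### B.2 Proof of Theorem 2

**Unbiasedness.** Let $V_g(v)$ be the mean of $g$ over a policy rollout from $v$. Put $F_k^g=\sum_iw_iV_g(v_i)$ on layer $k$, and $F_0^g=\mathbb E_\pi g$. All $p_i$ are positive almost surely. Given the history through layer $k$ and its head, each new slot contributes to $F^g_{k+1}$ a term with mean
$$\sum_ip_i\frac{w_i}{np_i}V_g(v_i)=\frac{F_k^g}n .$$
Likewise $\mathbb EF_1^g=F_0^g$. So $(F_k^g)$ is a martingale that ends at $F_D^g=\widehat Z(g)$.

**The quantities to be controlled.** Let $\mathcal F_k$ be the history after Step 1 of round $k$. It fixes the parents $x_i$ and the ordered weights. Given $\mathcal F_k$, the children $v_i$ are independent. Define

$$
b_i=w_iV(x_i),\qquad f_i=w_iV(v_i),\qquad P_k=\sum_ib_i,\qquad S_k=\sum_ib_i^2 .
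$$

Then $P_1=Z$ and $S_1=Z^2/n$. By (1), $\mathbb E[f_i^2\mid\mathcal F_k]\le\kappa b_i^2$.

**A contraction for $S_k$.** Fix $k<D$. Given layer $k$ and its head, $S_{k+1}$ has mean $n^{-1}\sum_if_i^2/p_i$. Averaging over the head with Lemma 9 gives

$$
\mathbb E[S_{k+1}\mid\mathcal F_k]\le\frac{c_dU}{n}\sum_i\mathbb E\Big[\frac{f_i^2}{u_i}\,\Big|\,\mathcal F_k\Big]. \tag{5}
$$

Take the probe of Assumption 2 at depth $k$, and put $s_i=s(v_i)$. By (2), $s_i>0$ almost surely when $f_i>0$. Lemma 8 gives

$$
\frac{f_i^2}{u_i}\le f_i^2+\frac{f_i^2}{s_i}\Big(n\tau L^2+\sum_{j<i}s_j\Big).
$$

Given $\mathcal F_k$, the two factors of the last term are independent. By (2), their means are at most

$$
\min\Big\{\frac{w_ib_i}{a},\ \kappa b_i^2\Big\}
\qquad\text{and}\qquad
n(\tau L^2+\eta^2)+\Gamma a\sum_{j<i}V(x_j).
$$

We now use the ordering. Since $w_i\le w_j$ for $j<i$,
$$w_i\sum_{j<i}V(x_j)\le\sum_{j<i}b_j\le P_k .$$
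Pair $\kappa b_i^2$ with the first summand of the second mean, and $w_ib_i/a$ with the other. This gives

$$
\mathbb E\Big[\frac{f_i^2}{u_i}\,\Big|\,\mathcal F_k\Big]\le\kappa\big(1+n(\tau L^2+\eta^2)\big)b_i^2+\Gamma b_iP_k .
$$

Substitute this in (5). By (3) and $n\ge12\kappa U$, the coefficient of $S_k$ is at most $3(\frac1{12}+\frac1{16})<\frac12$. With $\alpha=c_d\Gamma U/n$, we obtain

$$
\mathbb ES_{k+1}\le\alpha\,\mathbb EP_k^2+\tfrac12\,\mathbb ES_k. \tag{6}
$$

**Growth of the second moment.** Given $\mathcal F_k$, the sum $\sum_if_i$ has mean $P_k$ and variance at most $(\kappa-1)S_k$. Given layer $k$ and its head, $P_{k+1}$ is a sum of independent terms with total mean $\sum_if_i$. Its variance is at most the conditional mean of $S_{k+1}$. Hence

$$
\mathbb EP_k^2\le\mathbb EP_{k+1}^2\le\mathbb EP_k^2+(\kappa-1)\mathbb ES_k+\mathbb ES_{k+1}. \tag{7}
$$

We claim that $\mathbb ES_k\le2\alpha\,\mathbb EP_k^2$ for every $k$. This holds for $k=1$ because $\alpha\ge1/n$. If it holds for $k$, then (6) gives $\mathbb ES_{k+1}\le2\alpha\,\mathbb EP_k^2\le2\alpha\,\mathbb EP_{k+1}^2$. Inserting the bounds $\mathbb ES_k,\mathbb ES_{k+1}\le2\alpha\,\mathbb EP_k^2$ in (7) yields $\mathbb EP_{k+1}^2\le(1+2\kappa\alpha)\mathbb EP_k^2$. Therefore

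$$
\mathbb ES_k\le2\alpha(1+2\kappa\alpha)^{k-1}Z^2. \tag{8}
$$

**Summing the increments.** Let $\|g\|\le r$, so that $\|V_g\|\le V$. Given the history through layer $k-1$ and its head, $F_k^g$ is a sum of $n$ independent terms, since relabeling the slots does not change the sum. Thus

$$
\mathbb E\|F_k^g-F_{k-1}^g\|^2\le\mathbb E\sum_if_i^2\le\kappa\,\mathbb ES_k .
$$

Martingale increments are orthogonal, so (8) gives

$$
\mathbb E\|\widehat Z(g)-\mathbb E_\pi g\|^2\le\big((1+2\kappa\alpha)^D-1\big)Z^2\le\big(e^{2\kappa\alpha D}-1\big)Z^2 .
$$

Under (4) we have $2\kappa\alpha D\le\varepsilon^2/2$, and $e^{\varepsilon^2/2}-1\le\varepsilon^2$. ∎

### B.3 Proof of Corollary 3

For a bounded function $\psi$, let $R^*=\mathbb E_{\pi^*}\psi$ and $R=\widehat Z(r\psi)/\widehat Z(r)$, with $R=0$ on failure. Whether or not failure occurs,

$$
R-R^*=\frac{\widehat Z\big(r(\psi-R^*)\big)}Z+(R-R^*)\Big(1-\frac{\widehat Z(r)}Z\Big).
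$$

Suppose $\|\psi-R^*\|$ and $\|R-R^*\|$ are at most $b$. The first term has mean zero, and by Theorem 2 each term has $L^2$ norm at most $b\varepsilon$. So $R-R^*$ has $L^2$ norm at most $2b\varepsilon$. Taking expectations in the identity and applying Cauchy–Schwarz gives $\|\mathbb ER-R^*\|\le2b\varepsilon^2$.

For part 1, let $\psi$ be the indicator of a set of leaves. Then $b=1$, and $\mathbb ER$ is the probability that the output lies in the set. For part 2, take $b=2B$ and note that $R^*=\nabla\log Z$. For part 3, $\widehat Z(\bar r-r)$ is nonnegative with mean at most $\delta\bar Z$, so its mean absolute deviation is at most $2\delta\bar Z$. Add the bound $\mathbb E|\widehat Z(r)-Z|\le\varepsilon Z$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Proposition 4

Fix the search's randomness. Consider the calls it would make if all generated nodes were distinct and all rewards were zero. They define a fixed tree shape with at most $N$ non-root nodes. Generate this shape from $\pi$.

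Each node of depth $D$ is distributed as a policy rollout, so one of them is correct with probability at most $NZ$. Two nodes can coincide only if two siblings coincide, which has probability at most $\binom N2/m$. Outside these two events, the actual search follows this shape and fails. ∎

### C.2 Proof of Proposition 5

At each step, let the policy choose between two strategies with probabilities $3/4$ and $1/4$, independently of the past. Give them orthogonal hidden states, and let $r\equiv1$. Assumption 2 holds with $\varphi=\|\cdot\|$ and $a=1$.

Let $M_k=\sum_i\sqrt{w_i}$ on layer $k$. Then $M_1=\sqrt n$, and given layer $k$ the mean of $M_{k+1}$ is $\sum_i\sqrt{w_i}\sqrt{np_i}$. The strategies in a layer are independent of its weights and are exchangeable. Hence $\mathbb EM_{k+1}=\beta\,\mathbb EM_k$, where $\beta=\mathbb E[n^{-1}\sum_i\sqrt{np_i}]$.

Let $f$ be the fraction of the layer that follows the first strategy. The average defining $\beta$ equals $(\sqrt f+\sqrt{1-f})/\sqrt2$ when $0<f<1$, and equals $1$ otherwise. By concavity, for $n\ge12$,

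$$
\beta\le\frac{\sqrt{3/4}+\sqrt{1/4}}{\sqrt2}+\Big(1-\frac1{\sqrt2}\Big)\big((3/4)^n+(1/4)^n\big)<0.98 .
$$

Since $\sqrt{\widehat Z(r)}\le M_D$, Markov's inequality proves the claim. ∎

### C.3 Proof of Theorem 6

**The instances for parts 1 and 2.** Let $K$ be the largest power of two less than $H$, so $K\ge H/2$. The first $\log_2K$ steps are fair binary choices that select one of $K$ chains. There remain $D'\ge D/2$ steps. In each of them, a prefix on chain $c$ survives with probability $q_c\in[1/\kappa,1/2]$ and otherwise becomes permanently dead.

Each depth has at most $K+1\le H$ kinds of node, and we give them orthonormal hidden states. The reward $r_c$ is the indicator of surviving to the end of chain $c$. For this reward, exactly one kind of node at each depth has positive value. Its indicator is a probe with $L=1$. Taking $a$ to be the reciprocal of that value shows that both assumptions hold with $\Gamma=1$ and $\eta=0$.

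**Part 1.** Set every $q_c=1/\kappa$, and run the method with all rewards equal to zero. Reaching the end of a chain takes at least $D'$ surviving calls on that chain. The expected total number of surviving calls is at most $N/\kappa$. So at most $N/(\kappa D')$ chains are completed in expectation.

The run with reward $r_c$ agrees with this run until chain $c$ is completed. For some $c$, the success probability is therefore at most $N/(\kappa D'K)$. This forces $N\ge\kappa D'K/2\ge\kappa HD/8$.

**Part 2.** Let $\mathbb P_0$ be the law of the method's observations when every $q_c$ equals $q=1/\kappa$. Let $\mathbb P_c$ be the law when $q_c$ alone is changed to $q'=q(1+8\varepsilon/D')\le1/2$. Neither law depends on the reward, because the method is reward-blind.

For reward $r_c$, the change multiplies $Z$ by at least $1+8\varepsilon$. By Chebyshev's inequality, under either law the estimate has relative error at most $2\varepsilon$ with probability at least $3/4$. Since $(1+8\varepsilon)(1-2\varepsilon)>1+2\varepsilon$, the two laws are at total variation distance at least $1/2$.

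Let $N_c$ be the number of calls at surviving nodes of chain $c$. Pinsker's inequality and the chain rule for relative entropy give

$$
\frac12\le\mathrm{KL}(\mathbb P_0\|\mathbb P_c)\le\mathbb E_0[N_c]\,\frac{(q'-q)^2}{q'(1-q')}\le\mathbb E_0[N_c]\,\frac{128\,\varepsilon^2}{\kappa D'^2}.
$$

Summing over $c$ gives $N\ge\kappa KD'^2/(256\,\varepsilon^2)\ge\kappa HD^2/(2048\,\varepsilon^2)$.

**Part 3.** Draw $2^D$ vectors independently and uniformly from $\{\pm H^{-1/2}\}^H$. By Hoeffding's inequality, some pair has inner product exceeding $\eta$ in absolute value with probability at most $4^De^{-\eta^2H/2}<1$. Fix a family with no such pair.

Take the complete binary tree with the uniform policy, and give the nodes of each depth distinct vectors from this family. Give reward $1$ to one leaf and $0$ to the others. At each depth, use the probe $\langle h(v^*),h(\cdot)\rangle^2$, where $v^*$ is the ancestor of the rewarded leaf at that depth. Both assumptions hold with $\kappa=2$ and $L=\Gamma=1$.

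The hidden states do not depend on the rewarded leaf. Until that leaf is generated, the run agrees with the zero-reward run, which generates at most $N$ leaves. For some choice of the rewarded leaf, the success probability is therefore at most $N2^{-D}$. ∎
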